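# The Computational Price of Linear Speedup in Personalized Client Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In personalized client learning, $n$ clients train one shared model, and each keeps a private input layer to undo the distortion in its own data. We ask how much collaboration reduces the number of samples a client needs for low test error, and at what computational cost. We assume that one of $k$ known layers exactly undoes each distortion, that gradient noise has bounded variance, and that some noise-tolerant gradient method succeeds on undistorted data with $q$ batches of size $B\ge n$. The model is a black box, and cost is the number of shared models evaluated.

For fixed $k\ge2$ and $q=n^{o(1)}$, we determine the worst-case cost of a speedup $n^{\alpha}$. For $1/2<\alpha\le1$ it is $\exp(n^{2\alpha-1+o(1)})$, even if the private layer is a single sign. For $0<\alpha\le1/2$ it is $n^{\Theta_\alpha(k^{1/t})}$, where $t=\lfloor1/(2\alpha)\rfloor$, provided $k\ge2(4t)^t$. The best speedup at polynomial cost in this regime is therefore $n^{1/2+o(1)}$. For long training, $q\ge n$, we obtain linear speedup up to logarithmic factors.

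***Index Terms—*** Personalized client learning (PCL), bilevel optimization, linear speedup, computation–sample tradeoff

## 1. INTRODUCTION

Clients collaborate because none of them has enough data alone. When their data differ by speaker, channel or domain, each client can pass its inputs through a private layer that brings them to a common form. Building on [2], Lu, Cui, Squillante, Kingsbury and Horesh [1] cast this scheme as a decentralized bilevel problem, called personalized client learning (PCL). They report better speech recognition and state an $O(1/\sqrt{nT})$ rate after $T$ iterations, which is a linear speedup in $n$.

That rate, like the later analyses [3, 4], concerns stationary points. The purpose of PCL is to match the accuracy that the clients would reach by pooling undistorted data. This goal involves a circularity: a good shared model makes the private layers easy to find, and correct private layers make the shared model easy to train, but initially neither is available.

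Statistically, tasks related by input transformations can share their samples [5]. Efficient methods with accuracy guarantees have mostly needed more structure, such as strong convexity with separated clusters and a warm start [6], or linear models [7–9]. On the negative side, empirical risk minimization with several labeling functions is NP-hard [10], and there are conditional computational–statistical gaps for learning shared features [11]. These results do not say which speedup a given amount of computation buys.

We answer this question for finite sets of private layers, with no convexity, separation or warm-start condition. We require exact canonicalization, bounded gradient variance, and a method that succeeds on undistorted data from $q$ approximate gradients (A1–A3 below). For a fixed number $k$ of layers, our contributions are the following.

- **Algorithms.** For every integer $t\ge1$, speedup $n^{1/(2t)}$ is attained with $n^{k^{1/t}/4}$ training runs, both up to logarithmic factors. For $q\ge n$, polylogarithmically many runs give nearly linear speedup. Speedups $S\in[\sqrt n,n]$ cost at most $\exp(\tilde O(qS^2/n))$.
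- **Matching lower bounds.** For black-box models and $q=n^{o(1)}$, the threshold $\sqrt n$ and the exponent $S^2/n$ are optimal up to factors $n^{o(1)}$. For large enough $k$, so are all the thresholds $n^{1/(2t)}$, and the exponent $k^{1/t}$ has the optimal order. These bounds are unconditional.
- **Hardness for explicit models.** If one-way functions exist, no polynomial-time method guarantees speedup $n^\alpha$ for $\alpha>1/2$, already with $k=2$ and $q=1$. If $k$ may grow to $n^\alpha$, this holds for every $\alpha>0$.

Several ingredients have precedents. Moments across batches are used in [8, 9], and clients are split by their gradients in [12]. The closest technical work is that of Diakonikolas and Kane [13], who cover $k$ hidden parameters using moments of order $2t$ and obtain the exponent $k^{1/t}$. Our thresholds need an exact relation between moment error and covering radius, which we prove directly. We then make one cover serve an entire adaptive training run.

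Our lower bounds combine moment matching from multi-reference alignment [14], the power sums behind negacyclic codes [15], and the device of placing a weak hint about a secret key in the data [16]. A subexponential tradeoff of similar shape is known for sparse PCA [17].

## 2. MOTIVATION AND PROBLEM FORMULATION

There are $n$ clients on a connected graph. Client $i$ draws independent labeled samples $\xi$ from $\mathcal D_i$. A known set $\mathcal M$ contains at most $k$ invertible input layers, and $M\xi$ is the sample $\xi$ with $M$ applied to its input. Choosing a frequency warp for each speaker from a grid [18] is a familiar use of a finite set of layers.

The shared classifier $h_w$ has a parameter $w$ of any finite dimension and a training loss $\ell(w;\xi)$. Let $e_i(w,M)$ be the probability that $h_w$ misclassifies $M\xi$ for $\xi\sim\mathcal D_i$. The PCL problem of [1], written for test error, is

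$$\min_w\ \frac1n\sum_{i=1}^n e_i(w,M_i(w))\quad\text{s.t.}\quad M_i(w)\in\arg\min_{M\in\mathcal M}e_i(w,M).\tag{1}$$

The benchmark is a *trainer* that reaches error $e^*$ on undistorted data from $q$ gradients of accuracy $\tau$. If a stochastic gradient has variance $\sigma^2$, each step calls for a batch of size

$$B=\sigma^2/\tau^2 .$$

Up to logarithmic factors, a client running the trainer alone uses $qB$ samples. Clients who knew their layers could share the work and use $qB/n$ each.

An algorithm has **speedup** $S$ if it uses at most $qB/S$ samples per client and outputs $w,M_1,\dots,M_n$ with average error at most $e^*+\epsilon$, for a fixed $\epsilon\in(0,1/5]$. Its **cost** is the number of distinct $w$ at which it evaluates $h_w$ or $\nabla\ell(w;\cdot)$, including its output.

Constants $C$ and $O(\cdot)$ may depend on $k$, $t$ and $\epsilon$, but not on the dimension of $w$. The notation $\tilde O$ also hides powers of $\log(nq)$.

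## 3. SIGNED-WEIGHT TRAINING FRAMEWORK

**Types.** All clients apply the same trial layer $M$, and the procedure is repeated for each $M\in\mathcal M$. Put $g_i(w)=\mathbb E_{\mathcal D_i}\nabla\ell(w;M\xi)$. Clients that need the same layer form a *type* and have the same $g_i$.

When $M$ is the most frequently needed layer, its type has at least $n/k$ members, and their gradient is the undistorted one. We denote this type by $*$. The aim is to find weights, possibly negative, with $\sum_iu_ig_i\approx g_*$, although no client has enough data to identify its type.

**Estimation.** A batch has $b$ samples. We measure gradients in units of $\sigma/\sqrt b$. A batch mean then has variance at most $1$, and the trainer's tolerance becomes $\tau'=\sqrt{b/B}$.

All estimates called *robust* use the median trick [19]. Among $O(\log(1/\delta))$ independent copies of a vector estimate with mean square error at most $v^2$, one can select a copy with error at most $6v$, with probability $1-\delta$.

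For a group of $N$ clients, write $\operatorname{avg}$ for the group average. Suppose $\hat y_i$ is unbiased for $y_i$ and $\mathbb E\|\hat y_i\|^2\le v$. Averaging tensor products of $j$ independent copies estimates $\operatorname{avg}y_i^{\otimes j}$ with mean square error at most $v^j/N$. The robust version has error at most

$$6\sqrt{v^j/N}.\tag{2}$$

Estimates of symmetric matrices are symmetrized.

**Split test.** At a point $w$, each client of a group estimates $g_i(w)$ robustly, to error $6$. Join two clients if their estimates are within $12$. Each type is a clique, so the connected components are unions of types.

In a component, let $o(w)$ be one member's estimate and put $a_i(w)=g_i(w)-o(w)$. Adjacent types have gradients within $24$, so

$$\|a_i(w)\|\le R:=24k .\tag{3}$$

**Probes.** A *probe* is a function $f(i)=\langle v,a_i(w)\rangle$ with $\|v\|=1$, where the split test at $w$ left the group connected. Given probes $f_1,\dots,f_s$, put

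$$z_i=(1,f_1(i),\dots,f_s(i)),\qquad G=\operatorname{avg}z_iz_i^\top .$$

Pad $z_i$ with zeros if it has fewer than $k$ entries. One fresh batch gives an unbiased estimate $\hat z_i$ with variance at most $s$.

For an integer $t\ge1$ and $1\le S\le n^{1/(2t)}$, set

$$s_0=\lceil k\log_2(1+S)\rceil+1,\qquad \rho=R\sqrt{s_0+1},\qquad \eta=5k^{1/4}\rho/\sqrt S .$$

Take $b=\lceil C_1\eta^2B\rceil$, $b'=\lceil C_2BS/n\rceil$ and $\delta=C_0/\sqrt n$, with large constants $C_0,C_1,C_2$. Let $\nu(y)$ be the vector of monomials of degree at most $t$ in $y\in\mathbb R^k$.

---

**Algorithm 1** Signed-weight training

Start with the group of all clients and no probes. Repeat the following phase, drawing fresh samples for each successive estimation step.

1. **Moments.** Estimate $G$ robustly by $\hat G$. Let the rows of $\Pi$ be the top $k$ orthonormal eigenvectors of $\hat G$, and put $y_i=\Pi z_i/\rho$. Estimate $H=\operatorname{avg}\nu(y_i)\nu(y_i)^\top$ robustly by $\hat H$.
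2. **Candidates.** Let
$$F=\{y\in[-1,1]^k:\ \nu(y)^\top(\hat H+2\delta I)^{-1}\nu(y)\le k\}.$$
List $c=\rho\Pi^\top y$ for the center $y$ of each dyadic cube that meets $F$ and has side in $(S^{-1/2}/2,S^{-1/2}]$.
3. **Training.** Make $O(\log(nq))$ independent draws of $(\hat z_i)_i$. For each draw and each $c$, set
$$\lambda=(\hat G+2\eta^2I)^{-1}c,\qquad u_i^0=\frac{\lambda^\top\hat z_i}{N},\qquad u_i=u_i^0+\frac{1-\sum_ju_j^0}{N}.$$
Run the trainer, answering each query $w$ by a robust estimate of $\sum_iu_ig_i(w)$ from batches of size $b'$. Save its output.
4. **Check.** Apply the split test at every $w$ queried in this phase. If one test disconnects the group, restart without probes on each of its components of size at least $n/k$.

   Otherwise, for each such $w$, robustly estimate the second moment of $(a_i(w),z_i)$. This gives an estimate $\hat\Psi_w(v,\beta)$ of $\operatorname{avg}(\langle v,a_i(w)\rangle-\beta^\top z_i)^2$. If some $w$ and unit vector $v$ satisfy
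$$\min_\beta\{\hat\Psi_w(v,\beta)+2\eta^2\|\beta\|^2\}>4\eta^2,\tag{4}$$
add one such probe and begin a new phase. If none does, the group is finished.

Finally, solve (1) on held-out samples, with $w$ restricted to the saved outputs from all trial layers.

---

*Remark 1.* All runs in a phase use the same samples for their $j$th query, and Step 4 uses the same samples for all $w$. The number of runs therefore affects the sample size only through a union bound.

*Remark 2.* Clients exchange gradient statistics and held-out error counts, which can be relayed along a spanning tree. We do not optimize communication.

## 4. THEORETICAL RESULTS

**Assumptions.**

**A1.** (Canonicalization) There are an unknown distribution $\mathcal D$ and unknown layers $M_i^*\in\mathcal M$ such that $M_i^*\xi\sim\mathcal D$ when $\xi\sim\mathcal D_i$.

**A2.** (Noise) For all $w$, $i$ and $M\in\mathcal M$, we have $\mathbb E\|\nabla\ell(w;M\xi)-\mathbb E\nabla\ell(w;M\xi)\|^2\le\sigma^2$ under $\xi\sim\mathcal D_i$.

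**A3.** (Trainer) A given deterministic method makes at most $q$ adaptive queries $w$. Whenever every answer is within $\tau$ of $\mathbb E_{\mathcal D}\nabla\ell(w;\xi)$, its output has error at most $e^*$ on $\mathcal D$. Moreover, $B=\sigma^2/\tau^2\ge n$.

A1 is the premise of PCL and follows the notion of relatedness in [5]. A3 is the statistical-query view of gradient methods [20].

**Analysis of Algorithm 1.** Let $D$ be the least integer with $\binom{D+t}{t}>k$. Then $1\le D\le k$. Minimality gives $k\ge\binom{D-1+t}{t}\ge(D/t)^t$, so $D\le tk^{1/t}$.

The first lemma is the form of the covering principle of [13] that we need. Its proof counts sections by flats, as in [21], and uses two classical facts:

- A nonzero polynomial $\psi$ of degree at most $t$ satisfies $|\psi|\le\varepsilon\sup|\psi|$ on at most a fraction $4D\varepsilon^{1/t}$ of a $D$-dimensional cube, the supremum being over that cube [22].
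- The number of connected components of a semialgebraic set is bounded in terms of the dimension and the number and degrees of its defining polynomials [23].

**Lemma 1.** *Let $F\subseteq[-1,1]^k$ be defined by one non-strict polynomial inequality of degree at most $2t$, and let $0<\gamma\le1$. Suppose that for every set $\mathcal J$ of $D$ coordinates there is a polynomial $\psi_{\mathcal J}$ in those coordinates, of degree at most $t$ and with unit coefficient vector, such that $|\psi_{\mathcal J}|\le(\kappa\gamma)^t$ on $F$. Then $F$ is covered by $C(k,t,\kappa)\gamma^{-D}$ cubes of side $\gamma$.*

*Proof.* We claim that there are constants $K\ge2$ and $C_*\ge1$ with the following property. If a cube $\mathcal Q$ of side $\omega\in[C_*\gamma,2]$ meets $F$, then $K^D$ cubes of side $\omega/K$ cover $F\cap\mathcal Q$.

Take a grid of spacing $\omega/K$ with a uniformly random offset. Almost surely each coordinate has $K$ grid values in the range of $\mathcal Q$. A *flat* of codimension $j$ fixes $j$ coordinates to such values.

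The fixed coordinates $\mathcal J$ of a given flat of codimension $D$ are uniform on a cube of side $\omega/K$ inside $[-3,3]^D$. By translation, scaling and equivalence of norms, the supremum of $|\psi_{\mathcal J}|$ on this cube is at least $(\omega/K)^t/C$. By the first fact, the flat meets $F$ with probability at most $CK\gamma/\omega$. There are at most $2^kK^D$ such flats. If $C_*$ is large in terms of $K$, some offset makes all of them miss $F$. Fix that offset.

For each closed grid cell meeting $F\cap\mathcal Q$, choose a face of least dimension that meets it. The relative boundary of this face misses $F\cap\mathcal Q$. Its relative interior therefore contains a whole component of the section of $F\cap\mathcal Q$ by the flat that the face spans. That flat has codimension less than $D$.

There are at most $2^kK^{D-1}$ such flats. Each section has $O(1)$ components, and each face belongs to at most $2^k$ cells. Hence at most $C'K^{D-1}$ cells meet $F\cap\mathcal Q$, with $C'$ independent of $K$. Any integer $K\ge\max\{2,C'\}$ proves the claim.

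Apply the claim repeatedly, starting from $[-1,1]^k$, until the side $\omega$ is below $C_*\gamma$. Then $\omega\ge\gamma/K$, and there are at most $(2/\omega)^D$ cubes. Each is covered by $\lceil C_*\rceil^k$ cubes of side $\gamma$. ∎

In Lemmas 2–4 we assume that all robust estimates succeed. While $s\le s_0$, we have $\|z_i\|\le\rho$ and $\mathbb E\|\hat z_i\|^2\le2\rho^2$, and the one-batch estimate of $(a_i(w),z_i)$ has second moment at most $4\rho^2$.

Since $N\ge n/k$ and $S\le\sqrt n$, (2) bounds the errors of $\hat G$ and of the matrices in Step 4 by $24\rho^2\sqrt{k/n}\le\eta^2$. It also gives $\|\hat H-H\|\le\delta$.

**Lemma 2.** *Step 2 lists $O(S^{D/2})$ candidates. If the group contains type $*$, one of them satisfies $\|c-z_*\|\le C\eta$.*

*Proof.* The $y_i$ take at most $k$ values, and $\binom{D+t}{t}>k$. So in any $D$ coordinates there is a polynomial $\psi$ of degree at most $t$, with unit coefficient vector, that vanishes at every $y_i$. Identifying $\psi$ with that vector gives $\psi^\top H\psi=0$. For $y\in F$, Cauchy–Schwarz yields

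$$\psi(y)^2\le k\,\psi^\top(\hat H+2\delta I)\psi\le3k\delta\le CS^{-t}.$$

Lemma 1 with $\gamma=S^{-1/2}$ gives the count.

Type $*$ makes up at least a fraction $1/k$ of the group. Thus $\nu(y_*)\nu(y_*)^\top\preceq kH\preceq k(\hat H+2\delta I)$, which means $y_*\in F$.

Since $G$ has rank at most $k$, all eigenvalues of $\hat G$ after the $k$th are at most $\eta^2$. For a unit vector $x\in\ker\Pi$ we get $\langle x,z_*\rangle^2\le k\,x^\top Gx\le2k\eta^2$. The cube containing $y_*$ therefore gives

$$\|c-z_*\|\le\rho\sqrt{k/S}+\sqrt{2k}\,\eta\le C\eta .\qquad∎$$

Let $U$ be the space of functions on the group that are constant on types, with inner product $\langle f,f'\rangle=\operatorname{avg}f(i)f'(i)$. Its dimension is at most $k$. For $f\in U$ define

$$\operatorname{res}(f)=\min_\beta\{\|f-\beta^\top z\|^2+\eta^2\|\beta\|^2\}.$$

**Lemma 3.** *A group never acquires $s_0$ probes. When it finishes, $\operatorname{res}(\langle v,a(w)\rangle)\le5\eta^2$ for every unit vector $v$ and every $w$ queried in its last phase.*

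*Proof.* Put $f=\langle v,a(w)\rangle$. The error of $\hat\Psi_w(v,\beta)$ is at most $\eta^2(1+\|\beta\|^2)$. The left side of (4) therefore lies between $\operatorname{res}(f)-\eta^2$ and $3\operatorname{res}(f)+\eta^2$. This proves the second statement and shows that each new probe has $\operatorname{res}(f)>\eta^2$.

We now use the standard determinant potential. With $f_0=1$, consider the operator $T=I+\eta^{-2}\sum_{l=0}^sf_l\otimes f_l$ on $U$. The ridge regression identity gives $\operatorname{res}(f)=\langle f,T^{-1}f\rangle$. Adding a probe thus multiplies $\det T$ by $1+\operatorname{res}(f)/\eta^2>2$.

For $s\le s_0$ we have $\|T\|\le1+\rho^2/\eta^2\le1+S$. Hence $2^s\le(1+S)^k$, which excludes $s=s_0$. ∎

Let $\pi_j$ be the fraction of the group that has type $j$, and let $\zeta_j$ be the mean of $\hat z_i-z_i$ over that type. Call a draw in Step 3 *good* if

$$\sum_j\pi_j\|\zeta_j\|^2\le4ks/N\qquad\text{and}\qquad\operatorname{avg}\|\hat z_i\|^2\le8\rho^2 .$$

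By Markov's inequality, a draw is good with probability at least $1/2$. Our parameters satisfy $4ks/N\le\eta^4$.

**Lemma 4.** *For a good draw and the candidate of Lemma 2, $\sum_iu_i^2\le CS/n$. Moreover, every $f\in U$ with $|f|\le R$ and $\operatorname{res}(f)\le5\eta^2$ satisfies*

$$\Big|\sum_iu_if(i)-f(*)\Big|\le C\eta .$$

*Proof.* Write $G_\eta=\hat G+2\eta^2I$, so that $G+\eta^2I\preceq G_\eta\preceq G+3\eta^2I$. From $z_*z_*^\top\preceq kG$ we obtain

$$\lambda^\top G_\eta\lambda=c^\top G_\eta^{-1}c\le(\sqrt k+\|c-z_*\|/\eta)^2\le C .$$

It follows that $\|\lambda^\top z\|\le C$ and $\|\lambda\|\le C/\eta$. Also $\|G\lambda-z_*\|\le\|c-z_*\|+3\eta^2\|\lambda\|\le C\eta$.

Decompose $f=\beta^\top z+\phi$ with $\|\beta\|\le\sqrt5$ and $\|\phi\|\le\sqrt5\,\eta$. Then

$$\sum_iu_i^0f(i)-f(*)=\beta^\top(G\lambda-z_*)+\langle\lambda^\top z,\phi\rangle-\phi(*)+\sum_j\pi_jf(j)\,\lambda^\top\zeta_j .$$

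The first two terms are $O(\eta)$. The third has magnitude at most $\sqrt k\|\phi\|$, and the fourth at most $R\|\lambda\|\eta^2$. So the whole expression is $O(\eta)$.

The function $f=1$ has $\operatorname{res}(f)\le\eta^2$, so $|1-\sum_iu_i^0|\le C\eta$. Passing from $u^0$ to $u$ therefore changes the sum by $O(\eta)$.

Finally, $\eta=O(1)$, and

$$\sum_iu_i^2\le\frac{16\rho^2\|\lambda\|^2+C\eta^2}{N}\le \frac{CS}{n}.\qquad∎$$

**Lemma 5.** *Suppose a list $\mathcal W$ contains a model with error at most $e^*$ on $\mathcal D$. Solving (1) over $\mathcal W$ on $O(1+n^{-1}\log|\mathcal W|)$ fresh samples per client gives average error at most $e^*+\epsilon$, with probability at least $1-1/(2n)$.*

*Proof.* There are at most $|\mathcal W|k^n$ tuples $(w,M_1,\dots,M_n)$. By A1, one has average error at most $e^*$. With $m_1$ samples per client, each empirical error is a mean of $nm_1$ independent variables in $[0,1]$. Hoeffding's inequality and a union bound make all these means accurate to $\epsilon/2$. ∎

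**Speedup at polynomial cost.**

**Theorem 1.** *Assume A1–A3, fix $k$ and $t\ge1$, and let $1\le S\le n^{1/(2t)}$. With probability at least $1-1/n$, Algorithm 1 reaches average error $e^*+\epsilon$ using*

$$\tilde O\!\left(\frac BS+\frac{qBS}{n}\right)\ \text{samples per client, at cost}\ \ \tilde O\!\left(q\,S^{\,tk^{1/t}/2}\right).$$

*In particular, it has speedup $\tilde\Omega(n^{1/(2t)})$ at cost $\tilde O(q\,n^{k^{1/t}/4})$.*

*Proof.* For each trial layer, the groups are nested or disjoint unions of types, so there are fewer than $2k$. By Lemma 3, each has at most $s_0$ phases. A phase uses $\tilde O(b+qb')$ samples per client. By Lemma 2, it makes $\tilde O(S^{D/2})$ runs. We abort if these bounds are exceeded.

The number of robust estimates is polynomial in $nq$. Each uses samples independent of the quantity that it estimates. With probability at least $1-1/(2n)$, all succeed and every phase has a good draw.

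Consider the most frequently needed layer. Type $*$ is never discarded, so a group containing it finishes. In its last phase, take the run with a good draw and the candidate of Lemma 2. Since $\sum_iu_i=1$, Lemmas 3 and 4 give, at every query of this run,

$$\Big\|\sum_iu_ig_i(w)-g_*(w)\Big\|=\Big\|\sum_iu_ia_i(w)-a_*(w)\Big\|\le C\eta\le\tau'/2$$

for large $C_1$. The sampling error of the answer is at most $6(\sum_iu_i^2\,b/b')^{1/2}$, which is at most $\tau'/2$ for large $C_2$.

By A3, this run outputs a model with error at most $e^*$, and Lemma 5 applies. The last statement uses $S/n\le1/S$. ∎

*Remark 3.* Taking $t=1$ and $S=\max\{1,\sqrt{n/q}\}$ gives speedup $\tilde\Omega(\min\{n,\sqrt{qn}\})$. For $q\ge n$, this is linear speedup in test error from polylogarithmically many training runs.

*Remark 4.* For fixed $k$ and $t$, the remaining arithmetic is also polynomial. Test (4) is an eigenvalue problem. Step 2 can be carried out by recursive subdivision, and deciding whether a cube meets $F$ is a semialgebraic problem of constant size [23].

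**Speedup beyond $\sqrt n$.** Past this threshold we search a larger subspace.

Fix $w$ and the component of its split test that contains type $*$. Let $Y_i$ and $Y_i'$ be independent one-batch estimates of $a_i=a_i(w)$, and let $J\ge1$ be an integer.

Let $P$ project orthogonally away from the top $J$ eigenvectors of $\Sigma=\operatorname{avg}Y_iY_i^\top$. Let $P'$ project away from the top $J+k$ left singular vectors of $X=\operatorname{avg}PY_i'Y_i^\top P$. Let $\mathcal V$ be the span of these $2J+k$ vectors. If the ambient dimension is at most $2J+k$, take $\mathcal V$ to be the whole space.

**Lemma 6.** *With probability at least $1/2$,*

$$\operatorname{dist}(a_*,\mathcal V)\le C\big((nJ)^{-1/4}+n^{-1/2}\big).$$

*Proof.* Let $\bar Y_j$ be the mean of $Y_i$ over type $j$. Let $A$ and $\tilde A$ have columns $\sqrt{\pi_j}Pa_j$ and $\sqrt{\pi_j}P\bar Y_j$, and let $\Gamma$ project onto the column space of $\tilde A$. Then

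$$X=A\tilde A^\top+E,\qquad E=\operatorname{avg}P(Y_i'-a_i)Y_i^\top P .$$

By (3), $\mathbb E\operatorname{tr}\Sigma\le R^2+1$. Also $\mathbb E\|A-\tilde A\|_F^2\le k/N$. Conditionally on the $Y_i$, the summands of $E$ are independent and centered, so

$$\mathbb E\|E\|_F^2\le\frac{\operatorname{tr}\Sigma}{N},\qquad \mathbb E\|E\Gamma\|_F^2\le\frac{\operatorname{tr}(\Gamma P\Sigma P\Gamma)}{N}\le\frac{k\operatorname{tr}\Sigma}{JN}.$$

With probability at least $1/2$, all four quantities are at most eight times these bounds. Work on this event.

Since $A\tilde A^\top$ has rank at most $k$, we have $\|P'X\|\le\|E\|_F/\sqrt J$. Therefore

$$\|P'A\tilde A^\top\|=\|P'(X-E)\Gamma\|\le C/\sqrt{nJ}.$$

It follows that

$$\|P'A\|^2=\|P'AA^\top P'\|\le C/\sqrt{nJ}+C\|P'A\|/\sqrt n ,$$

so $\|P'A\|\le C((nJ)^{-1/4}+n^{-1/2})$. Finally, $a_*-P'Pa_*\in\mathcal V$ and $\|P'Pa_*\|\le\sqrt k\|P'A\|$. ∎

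**Theorem 2.** *Assume A1–A3, fix $k$, and let $\sqrt n\le S\le n$. Average error $e^*+\epsilon$ can be reached with probability at least $1-1/n$ from $\tilde O(qB/S)$ samples per client, at cost $\exp(O(q(S^2/n)\log(nq)))$.*

*Proof.* Take $J=\lceil S^2/n\rceil$ and $b=\lceil CB/S\rceil$, with $C$ large enough that the bound in Lemma 6 is at most $\tau'/2$.

At a query $w$, run the split test. In each component of size at least $n/k$, compute $\mathcal V$ independently $O(\log(nq))$ times. List a $\tau'/2$-net of the radius-$R$ ball of each $\mathcal V$, shifted by $o(w)$. The list has size $\exp(O(J\log(nq)))$. For the most frequently needed layer, it contains a valid answer with probability at least $1-1/(2nq)$.

For each trial layer, branch the trainer on every listed answer. Use one set of fresh samples for all queries at the same depth. Follow the branch that always takes the first valid answer. Its next query depends only on earlier samples, so it survives all $q$ steps with probability at least $1-1/(2n)$.

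Apply Lemma 5 to the leaves. This takes $\tilde O(q)$ further samples per client, which is within the bound because $B\ge S$. ∎

## 5. LOWER BOUNDS

**Hard instances.** Fix $B\ge n$ and a dimension $d$, and put $\tau=\sqrt{d/B}$. Let $\mathcal K\subset\mathbb R^d$ be a finite set of *keys* at pairwise distances greater than $2\tau$. Let $\mathcal M$ be a finite group of orthogonal matrices containing $-I$.

Draw a key $\mu$ and the layers $M_i^*$ independently and uniformly. Draw a table $\Phi:\mathcal K\times\mathbb Z^d\to\{0,1\}$ of independent fair bits. Under $\mathcal D$, the input is $x\sim N(\mu,I)$ and the label is $\Phi(\mu,\lfloor x/\Delta\rfloor)$, for a small $\Delta>0$. Client $i$ sees the input $(M_i^*)^{-1}x$. With $\operatorname{key}(w)$ denoting the key nearest to $w$, define

$$h_w(x)=\Phi(\operatorname{key}(w),\lfloor x/\Delta\rfloor),\qquad \ell(w;\xi)=\tfrac12\|w-x\|^2 .$$

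One unit gradient step from $0$, with accuracy $\tau$, identifies $\mu$. Thus A1–A3 hold with $\sigma^2=d$, $q=1$ and $e^*=0$. The training loss is a strongly convex quadratic.

We give the algorithm extra power. It sees $m$ labeled samples and one test input from every client, and may predict the test labels in any way. Evaluating $h_w$ reveals the entire row $\Phi(\operatorname{key}(w),\cdot)$. Let $\mathbb P_\mu$ be the law, given $\mu$, of all $n(m+1)$ observed inputs.

**Lemma 7.** *Suppose a law $\mathbb Q$ satisfies $\mathbb E_{\mathbb Q}(d\mathbb P_\mu/d\mathbb Q)^2\le V$ for every key. For small enough $\Delta$, an algorithm of cost at most $L$ and expected average error at most $1/4$ must have $L\ge|\mathcal K|/(20V)$.*

*Proof.* Choose $\Delta$ so that all undistorted inputs lie in distinct cells with probability at least $0.99$.

Consider an ideal experiment in which every label is a fair bit independent of the table and of everything else. Its expected test error is $1/2$. Overwriting row $\mu$ at each sampled cell with the first label drawn there produces a uniform table. When the cells are distinct, this couples the ideal and real experiments so that they agree unless row $\mu$ is requested.

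In the ideal experiment, the set $\mathcal L$ of requested rows depends only on the observed inputs and independent randomness. By Cauchy–Schwarz,

$$\Pr(\mu\in\mathcal L)\le\frac1{|\mathcal K|}\sum_\mu\sqrt{V\,\mathbb Q(\mu\in\mathcal L)}\le\sqrt{VL/|\mathcal K|}.$$

The real error is therefore at least $0.49-\sqrt{VL/|\mathcal K|}$. The claim follows from $0.24^2>1/20$. ∎

To bound $V$, put $m'=m+1$ and $\theta=m'\max_\mu\|\mu\|^2$. Let $\Lambda_\mu$ be the likelihood ratio of one client's inputs against $N(0,I)^{\otimes m'}$, and let $\mathbb E_0$ denote expectation under the latter. For uniform $M\in\mathcal M$, let $T_j(\mu)=\mathbb E(M\mu)^{\otimes j}$. Gaussian integration gives

$$\mathbb E_0\Lambda_\mu\Lambda_{\mu'}=\mathbb E_{M,M'}e^{m'\langle M\mu,M'\mu'\rangle}=\sum_{j\ge0}\frac{(m')^j}{j!}\langle T_j(\mu),T_j(\mu')\rangle .\tag{5}$$

The next lemma constructs a small group that hides the key from all low-order moments.

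**Lemma 8.** *Let $t\ge0$ and $Q\ge2$ be integers, let $p>2t$ be an odd prime, and put $d=p-1=2r$. There are a group $\mathcal M$ of size at most $2p^t$ and a set of $Q^r$ keys, each of squared norm $rQ^2\tau^2$, such that whenever $\theta\le1$, any two keys satisfy*

$$\mathbb E_{\mathbb P_{\mu_0}}(d\mathbb P_\mu/d\mathbb P_{\mu_0})^2\le\exp(5n\theta^{2t+2}).$$

*Proof.* Identify $\mathbb R^d$ with $\mathbb C^r$. The keys are the vectors whose coordinates are $Q\tau$ times a $Q$th root of unity. Their distances are at least $2Q\tau\sin(\pi/Q)\ge4\tau$.

Let $g\in\mathbb Z_2\times\mathbb F_p^t$ multiply coordinate $l$ by

$$\chi_l(g)=(-1)^{g_0}\exp\Big(\frac{2\pi\mathrm i}{p}\big(g_1l+g_2l^3+\dots+g_tl^{2t-1}\big)\Big).$$

Note that $\chi_{-l}=\bar\chi_l$, and set $\mu_{-l}=\bar\mu_l$. The tensor $T_j(\mu)$ is determined by the numbers

$$\mathbb E_g\prod_{a=1}^j\chi_{l_a}(g)\mu_{l_a},\qquad l_a\in\{\pm1,\dots,\pm r\}.$$

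Let $j\le2t+1$. Such a number vanishes unless $j$ is even and the odd power sums of the $l_a$ through order $2t-1$ vanish modulo $p$. In that case $j\le2t<p$, and the multisets $\{l_a\}$ and $\{-l_a\}$ have the same first $j$ power sums. Newton's identities show that they are equal. The factors then form conjugate pairs, and the product is $(Q\tau)^j$. Hence $T_j(\mu)$ does not depend on the key for $j\le2t+1$.

Since $T_1=0$, Jensen's inequality gives $\Lambda_{\mu_0}\ge e^{-\theta/2}$. By (5), the $\chi^2$ divergence for one client is

$$\mathbb E_0\frac{(\Lambda_\mu-\Lambda_{\mu_0})^2}{\Lambda_{\mu_0}}\le4e^{1/2}\sum_{j\ge2t+2}\frac{\theta^j}{j!}\le5\theta^{2t+2}.$$

The clients are independent given $\mu$, which proves the lemma. ∎

**Theorem 3.** *Fix $\alpha\in(0,1]$ and $k$, and let $B\ge n$. Consider a randomized algorithm with black-box access to $h$ that uses at most $B/n^\alpha$ samples per client. Suppose its expected average error is at most $1/4$ on every instance of A1–A3 with $q=1$, $e^*=0$ and at most $k$ orthogonal layers. Then, as $n\to\infty$:*

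*(a) If $t\ge1$, $\alpha>\frac1{2t+2}$ and $k\ge2(4t)^t$, its worst-case cost is $\Omega\big(n^{(\alpha-\frac1{2t+2})k^{1/t}/24}\big)$.*

*(b) If $\alpha>1/2$ and $k\ge2$, its worst-case cost is $\exp(\Omega(n^{2\alpha-1}))$. This holds already for $\mathcal M=\{I,-I\}$.*

*Proof.* Put $S=n^\alpha$. Since $B\ge S$, we have $m'\le2B/S$.

(a) Bertrand's postulate gives a prime $p$ with $\frac12(k/2)^{1/t}<p\le(k/2)^{1/t}$. Then $p>2t$, $2p^t\le k$ and $r\ge p/3\ge k^{1/t}/12$. Apply Lemma 8 with

$$Q=\big\lfloor d^{-1}(Sn^{-1/(2t+2)})^{1/2}\big\rfloor ,$$

which is at least $2$ for large $n$. Then $\theta\le d^2Q^2/S\le n^{-1/(2t+2)}$, so we may take $V=e^5$. Lemma 7 gives $L\ge Q^r/(20e^5)$.

(b) Take $d=\lfloor S^2/(5000n)\rfloor$. Let $\mathcal K$ be a maximal $2.5\tau$-separated subset of the ball of radius $5\tau$. Comparing volumes gives $|\mathcal K|\ge2^d$, and $\theta\le50d/S$.

Let $\mathbb Q$ be the standard Gaussian law. By (5), we may take

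$$V=(\cosh\theta)^n\le e^{n\theta^2/2}\le e^{d/4}.$$

Lemma 7 gives $L\ge2^de^{-d/4}/20$. ∎

Combining the upper and lower bounds yields the tradeoff.

**Corollary 1.** *Fix $k\ge2$ and $\alpha\in(0,1]$, and consider black-box instances of A1–A3 with $q=n^{o(1)}$. The least worst-case cost of speedup $n^{\alpha-o(1)}$, with success probability $1-1/n$, is*

$$\begin{cases}n^{\Theta_\alpha(k^{1/t})},& \alpha\le\frac12,\ \text{where } t=\lfloor\frac1{2\alpha}\rfloor\text{ and }k\ge2(4t)^t,\\[4pt] \exp\big(n^{2\alpha-1+o(1)}\big),&\alpha>\frac12 .\end{cases}$$

*Proof.* In the first case, $\frac1{2t+2}<\alpha\le\frac1{2t}$. Theorems 1 and 2 give the upper bounds. For the lower bounds, the expected error when $e^*=0$ is at most $\epsilon+1/n\le1/4$ for large $n$. Apply Theorem 3 with exponents $\alpha'<\alpha$ tending to $\alpha$. ∎

**Explicit models.** A pseudorandom function can replace the random table. Here real numbers are represented to polynomially many bits.

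**Theorem 4.** *Suppose one-way functions exist, and fix $\alpha\in(0,1]$. There is a family of instances of A1–A3 with $B=n$, $q=1$, $e^*=0$ and public polynomial-time $h$ and $\ell$, on which no polynomial-time algorithm guarantees expected average error $1/4$ from $n^{1-\alpha}$ samples per client for all large $n$. The family has $k\le n^\alpha$ orthogonal layers, and $k=2$ if $\alpha>1/2$.*

*Proof.* Choose $t\ge0$ with $\frac1{2t+2}<\alpha$, taking $t=0$ if $\alpha>1/2$. Choose $\beta>0$ with $2\beta<\alpha-\frac1{2t+2}$ and $t\beta<\alpha$. Apply Lemma 8 with $Q=2$ and a prime $p\in[n^\beta,2n^\beta]$.

The group has the stated size for large $n$. Also $\theta\le16n^{2\beta-\alpha}$, so $n\theta^{2t+2}\to0$. Every $\mathbb P_\mu$ is therefore within total variation distance $o(1)$ of a fixed $\mathbb P_{\mu_0}$.

Identify the keys with $\{0,1\}^r$, where $r=n^{\Omega(1)}$. One-way functions yield a pseudorandom family $\varphi_\mu:\{0,1\}^r\to\{0,1\}$ [24, 25]. Append to each input an independent uniform string $u\in\{0,1\}^r$, which the layers leave unchanged and $\ell$ ignores. Use the label $\varphi_\mu(u)$ and the model $h_w(x,u)=\varphi_{\operatorname{key}(w)}(u)$. A1–A3 hold as before.

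Suppose a successful algorithm exists. Given an oracle function, simulate the Gaussian inputs from $\mathbb P_{\mu_0}$ and label the strings with the oracle. Run the algorithm and test its prediction on a fresh sample of a random client.

If the oracle is $\varphi_\mu$ for a uniform key, the error is at most $1/4+o(1)$. If it is a random function, the error is at least $1/2-o(1)$, because the test string is new with probability $1-o(1)$. This contradicts pseudorandomness. ∎

*Remark 5.* Orthogonal layers are special cases of the affine input layers used in [1]. By Theorem 3(a), no black-box method covering all affine layers in all dimensions guarantees speedup $n^\alpha$ at cost $O(n^C)$, for any fixed $\alpha>0$ and $C$. This does not conflict with stationarity guarantees, which make no claim about test error.

## 6. CONCLUDING REMARKS

For a fixed finite set of private layers and short training, we have determined how the speedup in test error trades against black-box computation. Polynomial cost reaches $\sqrt n$ through the thresholds $n^{1/(2t)}$, while linear speedup costs $\exp(n^{1+o(1)})$. Once training has at least $n$ steps, nearly linear speedup becomes cheap.

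The upper bounds assume exact canonicalization, and their constants grow quickly with $k$. The hard instances are artificial. They limit what can follow from A1–A3, but do not show that any particular acoustic model is hard to personalize.

The dependence on training length remains open. Linear speedup at polynomial cost is impossible for $q\le n^{1/2-\Omega(1)}$ by Theorem 3(b), and possible up to logarithmic factors for $q\ge n$ by Theorem 1. We do not know where in this range the transition occurs.

## 7. REFERENCES

[1] S. Lu, X. Cui, M. S. Squillante, B. Kingsbury, and L. Horesh, "Decentralized bilevel optimization for personalized client learning," in *Proc. ICASSP*, 2022.

[2] X. Cui, S. Lu, and B. Kingsbury, "Federated acoustic modeling for automatic speech recognition," in *Proc. ICASSP*, 2021.

[3] Y. Niu, J. Xu, Y. Sun, Y. Huang, and L. Chai, "Distributed stochastic bilevel optimization: Improved complexity and heterogeneity analysis," arXiv:2312.14690.

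[4] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao, "Federated learning with partial model personalization," in *Proc. ICML*, 2022.

[5] S. Ben-David and R. Schuller, "Exploiting task relatedness for multiple task learning," in *Proc. COLT*, 2003.

[6] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran, "An efficient framework for clustered federated learning," in *Proc. NeurIPS*, 2020.

[7] L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai, "Exploiting shared representations for personalized federated learning," in *Proc. ICML*, 2021.

[8] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," in *Proc. ICML*, 2020.

[9] A. Jain, R. Sen, W. Kong, A. Das, and A. Orlitsky, "Linear regression using heterogeneous data batches," arXiv:2309.01973.

[10] Y. Deng and M. Qiao, "Collaborative learning with different labeling functions," arXiv:2402.10445.

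[11] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou, "Multitask learning via shared features: Algorithms and hardness," arXiv:2209.03112.

[12] F. Sattler, K.-R. Müller, and W. Samek, "Clustered federated learning: Model-agnostic distributed multitask optimization under privacy constraints," *IEEE Trans. Neural Netw. Learn. Syst.*, 2021.

[13] I. Diakonikolas and D. M. Kane, "Small covers for near-zero sets of polynomials and learning latent variable models," in *Proc. FOCS*, 2020.

[14] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," *Math. Stat. Learn.*, vol. 2, 2019.

[15] E. R. Berlekamp, *Algebraic Coding Theory*, McGraw-Hill, 1968.

[16] S. E. Decatur, O. Goldreich, and D. Ron, "Computational sample complexity," *SIAM J. Comput.*, vol. 29, 1999.

[17] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," *Found. Comput. Math.*, 2024.

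[18] L. Lee and R. Rose, "A frequency warping approach to speaker normalization," *IEEE Trans. Speech Audio Process.*, 1998.

[19] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, 2016.

[20] V. Feldman, C. Guzmán, and S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," in *Proc. SODA*, 2017.

[21] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Springer, 2004.

[22] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, 1973.

[23] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[24] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

[25] O. Goldreich, S. Goldwasser, and S. Micali, "How to construct random functions," *J. ACM*, 1986.
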